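# Stochastic Approximation with Discontinuous Dynamics and Averaged Observations: Normal and Non-Normal Limits

Claude

*Autonomous unpublished manuscript*

We find limit laws for the algorithm $X_{n+1}=X_n+a_nh(X_n,\xi_n)$, with gains of order $n^{-\gamma}$, $0<\gamma<1$, when $h$ is bounded and discontinuous and the noise comes from a state dependent contraction with i.i.d. inputs. No conditional expectation of $h$ needs to be continuous. The main case is the sign, or a similar function, of an exponential average of observations drawn from a finite sample. Suppose that the averaging parameter $\alpha$ is at least $1/2$, the sampled population has suitable densities, and the sample size exceeds an explicit bound. Then, for almost every sample, the mean field is twice continuously differentiable and the iterates are asymptotically normal at any linearly stable limit. For the sign with $\alpha=0.9$ in dimension $r$, a sample of size $25(r+3)$ is enough. For a scalar linear problem with a unique root, the asymptotic law is found for every bounded nonconstant noise, for $\gamma\le 1/2$ and, under an explicit condition, for larger $\gamma$. It need not be normal. For one three-valued noise, there is a nondegenerate normal limit at the usual rate if and only if the Bernoulli convolution with parameter $\alpha$ has a square integrable density.

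## 1. Introduction

Kushner [1] proved convergence theorems for the algorithm

$$X_{n+1}=X_n+a_nh(X_n,\xi_n),\qquad X_n\in\mathbb R^r, \tag{1.1}$$

allowing $h$ to be discontinuous and the noise to depend on the iterates. His method rests on the smoothness in $x$ of the conditional expectations of $h$ given the past noise. Later treatments keep a hypothesis of this kind [2–4]. For example, the central limit theorem for Markov noise in [5] asks that the conditional expectation of the solution of the Poisson equation be Hölder in $x$, with exponent above $1/2$. The convergence theorem of [6] allows discontinuous $h$, but its noise kernel must be ergodic, and Hölder in $x$, in total variation.

One of the two examples in [1] is observation averaging, with a linear $h$. Putting a discontinuity into that example gives

$$X_{n+1}=X_n+a_n\varphi(\xi_n),\qquad \xi_n=\alpha\xi_{n-1}+(1-\alpha)g(X_n,\psi_n). \tag{1.2}$$

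With $\varphi=-\operatorname{sgn}$ this is the Signum algorithm [7], of which Lion [8] is a variant. With minus the polar factor of a matrix it is the idealized form of Muon [9].

In applications $g$ is a gradient sampled from finitely many data, so $\psi_n$ takes finitely many values. The hypotheses above then fail. For the sign, each conditional expectation over a finite horizon takes only finitely many values as $x$ varies. The transition laws of the noise are atomic, so they cannot approach a nonatomic invariant law in total variation. Any smoothness must come from the stationary law itself. That law is a self-similar measure, in the simplest case a Bernoulli convolution, and it may be singular.

This paper has two main results. The first (Theorem 3) is that averaging produces the missing smoothness for almost every sufficiently large sample from a population with densities, simultaneously for all admissible $\alpha\ge1/2$ and batch sizes. The classical normal limits then hold at linearly stable limit points. The sample size must exceed a multiple of $r$, so overparameterized problems are not covered. The second (Theorem 5) concerns a scalar linear problem and makes no genericity assumption. It gives the asymptotic law for arbitrary bounded nonconstant noise, if the root is unique and the gains decrease slowly enough. It follows that asymptotic normality for a specified noise can be equivalent to the regularity of a Bernoulli convolution (Theorem 6).

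The usual analyses of (1.2) let $\alpha\to1$ or let the batch size grow, and give error bounds rather than limit laws [7, 10, 11]. Dereich and Jentzen [12] introduced the stationary mean field for Adam with fixed momentum and bounded the displacement of its root. There the nonlinearity is continuous. Non-normal limits for nonstandard regression functions and martingale noise appear in [13, 14]. Our reduction to martingale noise combines the perturbations of [1] and Gordin [15] with conditioning at a logarithmic lag, as in [16]. Fourier decay for typical self-similar measures goes back to Erdős and Kahane; see [17]. Here the decay must hold for all $x$ at once, since the root depends on the sample. We obtain it from the classical Riesz product bound for lacunary sums.

Sections 2 and 3 contain the general theory. Section 4 treats finite samples, and Section 5 proves global convergence of the sign algorithm on strongly convex problems with bounded noise and enough averaging. Sections 6 and 7 deal with the scalar problem.

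## 2. The Algorithm (1.1)

*Assumptions.* Let $\{\psi_n,-\infty<n<\infty\}$ be i.i.d., and write $E_n$ for expectation given $\{\psi_j,j<n\}$. The noise is

$$\xi_n=F(X_n,\xi_{n-1},\psi_n),\qquad n\ge0,$$

with values in a finite dimensional normed space. The initial values $X_0,\xi_{-1}$ are nonrandom. The letters $K,c$ stand for positive constants that may vary from line to line, and a prime denotes transpose.

**(A1)** $a_n=a_0(n+1)^{-\gamma}$, where $a_0>0$ and $0<\gamma<1$.

**(A2)** $h$ and $F$ are measurable, $h$ and $F(0,0,\cdot)$ are bounded, and for some $\alpha\in(0,1)$,
$$|F(x,\zeta,\psi)-F(y,\eta,\psi)|\le K|x-y|+\alpha|\zeta-\eta|.$$

For fixed $x$, backward iteration gives a stationary solution of $\xi_n(x)=F(x,\xi_{n-1}(x),\psi_n)$. It satisfies

$$|\xi_n(x)|\le K(1+|x|),\quad |\xi_n(x)-\xi_n(y)|\le K|x-y|,\quad |\xi_n-\xi_n(X_n)|\le Ka_n. \tag{2.1}$$

For the last bound, the left side is at most $K\alpha^n(n+1)+K\sum_{j\le n}\alpha^jja_{n-j}$, and $a_{n-j}\le(j+1)a_n$.

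Define the mean field $\bar h(x)=Eh(x,\xi_0(x))$. Let $\omega(x,\delta)$ be the expected oscillation of $h$ on the open ball of radius $\delta$ about $(x,\xi_0(x))$. It involves only the stationary law. By (2.1), for $y\ne x$,

$$|\bar h(y)-\bar h(x)|\le\omega(x,K|y-x|),\qquad \omega(y,\delta)\le\omega(x,\delta+K|y-x|). \tag{2.2}$$

For a given point $x^*$, put $h_n^*=h(x^*,\xi_n(x^*))$ and

$$e_n^*=\sum_{k\ge0}(E_{n+1}-E_n)h^*_{n+k},\qquad \Sigma=\sum_{k=-\infty}^{\infty}\operatorname{Cov}(h_0^*,h_k^*).$$

**Lemma 1.** Assume (A1), (A2), and let $\delta_n=K_0a_n\log(n+2)$ with $K_0$ large. There are numbers $b_n=a_n(1+O(n^{-1}\log n))$ and random vectors $Y_n,\beta_n$, depending on $\{\psi_j,j<n\}$, such that

$$Y_{n+1}=Y_n+b_n[\bar h(X_n)+\beta_n+e_n],\qquad E_ne_n=0, \tag{2.3}$$

$$|Y_n-X_n|\le\delta_n,\qquad|\beta_n|\le\omega(X_n,\delta_n),\qquad|e_n|\le K\log(n+2).$$

Suppose also that, for some $\kappa>0$ and some bounded open set $O$ containing $x^*$,

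$$\omega(x,\delta)\le K\delta^\kappa,\qquad x\in O,\ \delta>0. \tag{2.4}$$

Then $\{e_n^*\}$ is a bounded, stationary, ergodic martingale difference sequence with covariance $\Sigma$. For large $n$, $|e_n|\le K$ whenever $X_n$ is in a given compact subset of $O$. For any numbers $\epsilon_n\to0$,

$$E|e_n-e_n^*|^2I\{|X_n-x^*|\le\epsilon_n\}\to0. \tag{2.5}$$

*Proof.* Write $h_n=h(X_n,\xi_n)$. Condition on $\{\psi_j,j<n\}$ and put $x=X_n$. Let $\tilde\xi_{n-1}$ be an independent variable with the law of $\xi_0(x)$, and set $\tilde\xi_j=F(x,\tilde\xi_{j-1},\psi_j)$ for $j\ge n$. Each $\tilde\xi_j$ has that same law. By (A2) and (2.1),

$$|X_{n+k}-x|+|\xi_{n+k}-\tilde\xi_{n+k}|<K\big(ka_n+\alpha^k(1+|x|)\big). \tag{2.6}$$

Consequently

$$|E_nh_{n+k}-\bar h(X_n)|\le\omega\big(X_n,K(ka_n+\alpha^k(1+|X_n|))\big). \tag{2.7}$$

Extend $X_t$ to real $t\ge0$ by linear interpolation in the index. Let $\ell_n=2\log(n+2)/\log(1/\alpha)$, and define the predictor

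$$Y_n=E_nX_{n+\ell_n}.$$

Clearly $|Y_n-X_n|\le\delta_n$. With integrals over $n+\ell_n\le t\le n+1+\ell_{n+1}$, set $b_n=\int a_{[t]}dt$. This has the stated size, and

$$E_nY_{n+1}-Y_n=\int a_{[t]}E_nh_{[t]}\,dt.$$

Since $|X_n|\le K(n+1)$, the radius in (2.6) and (2.7) is at most $\delta_n$ for these $k=[t]-n$. This defines $\beta_n$ and gives its bound. The remaining part of the increment is $b_ne_n$, where

$$e_n=\sum_{0\le k\le\ell_{n+1}+1}c_{nk}(E_{n+1}-E_n)h_{n+k}. \tag{2.8}$$

The numbers $c_{nk}$ are bounded and tend to $1$ for fixed $k$. This proves the first part.

Assume (2.4). The same coupling gives $|E_nh^*_{n+k}-\bar h(x^*)|\le K\alpha^{\kappa k}$. Thus $e_n^*$ is bounded, and

$$h_n^*-\bar h(x^*)=e_n^*+v_n-v_{n+1},\qquad v_n=\sum_{k\ge0}[E_nh^*_{n+k}-\bar h(x^*)], \tag{2.9}$$

with $v_n$ bounded. This identifies the covariance. Stationarity and ergodicity are inherited from $\{\psi_n\}$.

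Let $X_n$ lie in a compact subset of $O$, with $n$ large. By (2.2), and (2.7) at $n$ and $n+1$, the $k$th term of (2.8) is at most $K(ka_n+\alpha^k)^\kappa$. Hence $|e_n|\le K$, and the terms with $k>k_0$ contribute at most $K\alpha^{\kappa k_0}+o(1)$. For fixed $k$, (2.1) gives
$$E|h_{n+k}-h^*_{n+k}|^2I\{|X_n-x^*|\le\epsilon_n\}\le K\omega\big(x^*,K(\epsilon_n+(k+1)a_n)\big)\to0.$$
The indicator commutes with $E_n$ and $E_{n+1}$. Letting $n\to\infty$ and then $k_0\to\infty$ proves (2.5). Q.E.D.

Let $X^n(\cdot)$ be the piecewise linear function with value $X_k$ at time $\sum_{j<k}a_j-\sum_{j<n}a_j$, extended to the left as a constant. The next result is of a familiar type [1–3] and is included for later use.

**Theorem 1.** Assume (A1), (A2), and $\omega(x,0+)=0$ for each $x$. Then $\bar h$ is continuous. W.p.1 on the set where $\{X_n\}$ is bounded, $\{X^n(\cdot)\}$ is relatively compact for locally uniform convergence, and each limit is a bounded solution of $\dot x=\bar h(x)$ on $(-\infty,\infty)$.

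*Proof.* By (2.2), $\bar h$ is continuous and $\omega(x,\delta)\to0$ uniformly on compact sets. So $\beta_n\to0$ along bounded paths. Over the indices $k\ge n$ that cover a time interval of length $T$, we have $\sum b_k^2\log^2(k+2)\le Kn^{-\gamma/2}$. Azuma's maximal inequality and the Borel–Cantelli lemma show that the largest partial sum of $b_ke_k$ over these indices tends to zero w.p.1. Now apply (2.3) and the Arzelà–Ascoli theorem. Q.E.D.

## 3. Asymptotic Normality

**Theorem 2.** Assume (A1), (A2), and (2.4) with $1/2<\kappa\le1$. Suppose that $\bar h(x^*)=0$, and that $\bar h$ has a derivative $A$ at $x^*$ whose eigenvalues have negative real parts. Let $\Omega^*=\{X_n\to x^*\}$ have positive probability. Then, conditionally on $\Omega^*$,

$$a_n^{-1/2}(X_n-x^*)\Rightarrow N(0,\Gamma),\qquad A\Gamma+\Gamma A'+\Sigma=0. \tag{3.1}$$

If also $\bar h(x)=A(x-x^*)+O(|x-x^*|^2)$ and $\gamma\kappa>1/2$, then, conditionally on $\Omega^*$,

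$$n^{-1/2}\sum_{k<n}(X_k-x^*)\Rightarrow N\big(0,A^{-1}\Sigma(A^{-1})'\big). \tag{3.2}$$

*Proof.* Take $x^*=0$. By Egorov's theorem there are numbers $\epsilon_n\to0$ such that $|X_n|\le\epsilon_n$ for all $n$, on all of $\Omega^*$ except a set of arbitrarily small probability. Let $I_n$ be the indicator of $\{|X_k|\le\epsilon_k,\ k\le n\}$. Write (2.3) as

$$Y_{n+1}=Y_n+a_n[AY_n+e_n^*+\hat e_n+\rho_n],\qquad \hat e_n=(b_n/a_n)e_n-e_n^*.$$

By Lemma 1, $E_n\hat e_n=0$, $EI_n|\hat e_n|^2\to0$, and
$$I_n|\rho_n|\le o(1)I_n|Y_n|+K\delta_n^\kappa,$$
where the $o(1)$ is nonrandom and $\delta_n^\kappa=o(a_n^{1/2})$.

Define $\tilde Y_n$ by the same recursion with $\hat e_n+\rho_n$ multiplied by $I_n$. Define $L_n$ with these two terms omitted. Start both at $Y_0$, so that $\tilde Y_n=Y_n$ when $I_n=1$. Choose a Euclidean norm in which $|I+a_nA|\le1-ca_n$ for large $n$. Since $a_n/a_{n+1}=1+o(a_n)$, we have $E|L_n|^2\le Ka_n$. The difference $R_n=\tilde Y_n-L_n$ satisfies

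$$E|R_{n+1}|^2\le(1-ca_n)E|R_n|^2+Ka_nEI_n|\rho_n|^2+a_n^2EI_n|\hat e_n|^2\le(1-ca_n/2)E|R_n|^2+o(a_n^2).$$

Hence $E|R_n|^2=o(a_n)$.

Up to a vanishing initial term, $a_n^{-1/2}L_n$ equals
$$\sum_{k<n}a_n^{-1/2}a_k\prod_{k<j<n}(I+a_jA)\,e_k^*.$$
The summands are uniformly small. For $(n-k)a_n$ bounded, the weights are $a_n^{1/2}[e^{A(n-k)a_n}+o(1)]$. By the mean ergodic theorem, the sum of the conditional covariances tends in probability to $\int_0^\infty e^{At}\Sigma e^{A't}dt=\Gamma$. The martingale central limit theorem [18, Corollary 3.1] gives convergence to $N(0,\Gamma)$, and the convergence persists under conditioning on any fixed event. This proves (3.1).

For (3.2), sum the recursion to get

$$-A\sum_{k<n}\tilde Y_k=\sum_{k<n}e_k^*+\sum_{k<n}I_k\hat e_k+\sum_{k<n}I_k\rho_k-\sum_{k<n}\frac{\tilde Y_{k+1}-\tilde Y_k}{a_k}.$$

The second sum is $o(n^{1/2})$ in $L^2$. Under the extra assumptions $EI_k|\rho_k|\le K\delta_k^\kappa$, so the third is $o(n^{1/2})$ in $L^1$. Summation by parts shows that the fourth is $O(n^{\gamma/2})$ in $L^2$. Finally $\sum_{k<n}|X_k-Y_k|=o(n^{1/2})$. The same central limit theorem applies to the first sum. Q.E.D.

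## 4. Observation Averaging over a Finite Sample

Let $g_1,\dots,g_N$ map $\mathbb R^r$ into itself. In (1.2), let $\psi_n$ consist of $B\ge1$ indices drawn uniformly with replacement, and let $g(x,\psi_n)$ be the average of the corresponding $g_j(x)$. The sample $g_1,\dots,g_N$ is drawn once, independently of $\{\psi_n\}$, and is then held fixed. We use two assumptions.

**(A3)** The coordinates are split into blocks of size at most $d$, and $\varphi$ acts on each block by a bounded measurable map. The oscillation of this map on the ball of radius $\delta$ about $z$ has Lebesgue integral $O(\delta\log(1/\delta))$, as $\delta\to0$, over each bounded set of $z$.

**(A4)** The $g_j$ are independent random functions, each Lipschitz and of class $C^2$. For each ball $Q$, a nonrandom constant bounds the $g_j$ and their first derivatives on $Q$. For $x\in Q$ and each unit vector $e$ supported in one block, $e'g_j(x)$ has a density whose $L^2$ norm is bounded uniformly in $x,e$.

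Condition (A3) holds for the sign, with $d=1$. It also holds for $z/|z|$ and for maps that are constant on the cells of a finite polyhedral partition. It holds for the polar factor, since its derivative is $O(1/\sigma_{\min})$ and bounded parts of $\{\sigma_{\min}<s\}$ have volume $O(s)$.

Condition (A4) holds for $g_j=g_j^0+y_j$, where the $g_j^0$ are any fixed Lipschitz $C^2$ functions and the $y_j$ are independent and uniform on a ball. Thus it covers Lebesgue almost every linear perturbation of the terms of a smooth finite sum. For $d=1$ it also covers least squares, $g_j(x)=u_j(u_j'x-y_j)$. It suffices there that the data be i.i.d. and bounded, that $y_j$ have a bounded conditional density given $u_j$, and that $E|u_{ji}|^{-1/2}<\infty$ for each $i$.

**Theorem 3.** Assume (A1), (A3), (A4). For almost every sample, the following holds simultaneously for all $\alpha\in[1/2,1)$ and $B\ge1$ such that

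$$N>13(r+d+2)\,\alpha^{-2(d+2)/B}. \tag{4.1}$$

Each block of $\xi_0(x)$ has a density that is $C^2$ jointly in $x$ and its argument. The mean field is $C^2$, and (2.4) holds on bounded sets for every $\kappa<1$. Hence Theorem 1 applies. Let $x^*$ be a root whose Jacobian has eigenvalues with negative real parts, and let $P(\Omega^*)>0$. Then (3.1) holds, and (3.2) holds if $\gamma>1/2$.

For the sign with $\alpha\ge0.9$ and any batch size, (4.1) holds when $N\ge25(r+3)$.

*Proof.* Fix a block and a ball $Q$. Countably many such choices suffice. For $t$ supported in the block, put

$$\chi(x,t)=\frac1N\sum_{j=1}^Ne^{it'g_j(x)},\qquad \epsilon^2=\frac{13(r+d+2)}N.$$

*Part 1. A bound for one choice of parameters.* For $x\in Q$, $1\le|t|\le4$ and $2\le\theta\le4$, define
$$R_n(x,t,\theta)=\sum_{k<n}|\chi(x,\theta^kt)|.$$
A complex number $z$ satisfies $|z|\le\sqrt2\operatorname{Re}(i^lz)$ for some $l\in\{0,1,2,3\}$. So if $R_n\ge\epsilon n$, then for one of $4^n$ choices of phases $\vartheta_k$,

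$$\sum_{j=1}^NT(t'g_j(x))\ge\frac{\epsilon nN}{\sqrt2},\qquad T(u)=\sum_{k<n}\cos(\theta^ku+\vartheta_k). \tag{4.2}$$

For $\lambda>0$, convexity gives
$$e^{2\lambda T(u)}\le(\cosh2\lambda)^n\prod_{k<n}\big[1+\tanh(2\lambda)\cos(\theta^ku+\vartheta_k)\big].$$
The product is nonnegative. It equals $1$ plus trigonometric terms whose frequencies have modulus at least $1$, because $\theta^k-\sum_{l<k}\theta^l\ge1$. The kernel $(1-\cos u)/(\pi u^2)$ has Fourier transform $(1-|s|)^+$, so the product has integral $1$ against every translate of this kernel. Its integral over any unit interval is therefore bounded by an absolute constant. By (A4) and the Schwarz inequality,
$$E\exp\big(\lambda T(t'g_j(x))\big)\le K(\cosh2\lambda)^{n/2}\le Ke^{\lambda^2n}.$$
Apply Chernoff's bound to (4.2), using independence and $\lambda=\epsilon/(2\sqrt2)$. This gives

$$P\{R_n(x,t,\theta)\ge\epsilon n\}\le K^N4^ne^{-nN\epsilon^2/8}\le K^N4^n5^{-n(r+d+2)}, \tag{4.3}$$

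since $e^{13/8}>5$.

*Part 2. Uniformity.* The function $R_n$ has Lipschitz constant at most $Kn4^n$ in $(x,t,\theta)$. A net of mesh $5^{-n}$ needs at most $K5^{n(r+d+1)}$ points. By (4.3), the probability that $R_n\ge\epsilon n$ somewhere on the net is $O((4/5)^n)$. Thus, for almost every sample, there is a finite $K$ with

$$R_n(x,t,\theta)\le\epsilon n+K\quad\text{for all }n,\ x\in Q,\ 1\le|t|\le4,\ 2\le\theta\le4. \tag{4.4}$$

The exceptional set does not depend on $\alpha$ or $B$. Fix a sample outside it.

*Part 3. The density.* The characteristic function of the block of $\xi_0(x)$, evaluated at $Bt/(1-\alpha)$, is

$$\Pi(x,t)=\prod_{k\ge0}\chi(x,\alpha^kt)^B.$$

Let $q$ be the least integer with $\theta=\alpha^{-q}\ge2$. Then $\theta\le4$. For large $|t|$, there are $L\ge\log|t|/\log(1/\alpha)$ points $\alpha^kt$ of modulus at least $1$. They form $q$ progressions of the kind in (4.4). Counting multiplicity, the corresponding $BL$ factors of $\Pi$ have moduli with sum at most $\epsilon BL+K$.

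Delete any two factors of $\Pi$. By the inequality of arithmetic and geometric means, the product of the others has modulus at most

$$\Big(\frac{\epsilon BL+K}{BL-2}\Big)^{BL-2}\le K\epsilon^{BL}\le K|t|^{-\tau},\qquad \tau=\frac{B\log(1/\epsilon)}{\log(1/\alpha)}.$$

Condition (4.1) says that $\tau>d+2$. An $x$-derivative of $\chi(x,\alpha^kt)$ of order $l=1,2$ is at most $K\alpha^k(1+|t|)^l$. By Leibniz's rule, the $x$-derivatives of $\Pi$ of order $l\le2$ are at most $K(1+|t|)^{l-\tau}$.

Fourier inversion now gives a jointly $C^2$ density. Its support is bounded uniformly for $x\in Q$, so $\bar h$ is $C^2$. Since the density is bounded, (A3) gives $\omega(x,\delta)\le K\delta\log(1/\delta)$ for small $\delta$. Theorems 1 and 2 give the remaining assertions. Q.E.D.

*Remark.* Some dependence on both $r$ and $\alpha$ is needed in (4.1). If a least squares problem can be interpolated, which is typical for $N\le r$, then $\xi_0(x)=0$ at an interpolating $x$. If $B=1$ and $N\alpha^d<1$, a block of size $d$ has support of volume zero. With no averaging ($\alpha=0$), the mean field of the sign takes finitely many values for every $N$ and $B$.

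*Remark.* Lion, without weight decay, applies the sign to $\alpha_1\xi_{n-1}+(1-\alpha_1)g(X_n,\psi_n)$, where $0<\alpha_1<1$. Append this vector to the noise. Then (A2) holds in the maximum of the two norms. The stationary law of the new vector is a finite mixture of translates, smooth in $x$, of the law of $\alpha_1\xi_0(x)$. So Theorem 3 holds for this algorithm too.

## 5. A Strongly Convex Example

*The problem.* Take $\varphi=-\operatorname{sgn}$, coordinate by coordinate. Suppose that $N^{-1}\sum_jg_j=\nabla f$, where $f$ is strongly convex with minimizer $x^0$, and that each $g_j-\nabla f$ is bounded. Ridge logistic regression with linearly perturbed terms is an example. Put
$$M=B/(1-\alpha).$$
This quantity can be large even for batch size one.

**Theorem 4.** In this problem assume (A1), (A4) with $d=1$, and $N>13(r+3)$. For almost every sample there are $M_0,K$ with the following property. If $\alpha\in[1/2,1)$ and $M\ge M_0$, then $\bar h$ has exactly one root $x^*$, and

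$$X_n\to x^*\ \text{ w.p.1},\qquad |x^*-x^0|\le K/M.$$

Moreover (3.1) holds, and (3.2) holds if $\gamma>1/2$.

The usual estimate, through the mean deviation of $\xi_n$ from the gradient, gives only a distance of order $M^{-1/2}$.

*Proof.* Condition (4.1) holds for large $M$, since $\log(1/\alpha)\le2(1-\alpha)\log2$. By (2.1), $\xi_n-\nabla f(X_n)$ is bounded. The inequality

$$u\operatorname{sgn}(u+\eta)\ge|u|-2|\eta| \tag{5.1}$$

gives $f(X_{n+1})\le f(X_n)-a_n(|\nabla f(X_n)|-K)$, so $\{X_n\}$ is bounded. In the rest of the proof, constants do not depend on $\alpha$ or $B$.

*Part 1. A local limit theorem.* Fix a coordinate $i$ and a closed ball $Q$ about $x^0$. For a uniform index $j$, let $\chi_0(x,s)$ and $V_i(x)$ be the characteristic function and variance of the $i$th coordinate of $g_j(x)-\nabla f(x)$. The $i$th coordinate $\eta_i(x)$ of $\sqrt M(\xi_0(x)-\nabla f(x))$ has characteristic function
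$$C(x,t)=\prod_{k\ge0}\chi_0(x,\alpha^kt/\sqrt M)^B.$$
Since $\epsilon<1$, (4.4) excludes $V_i(x)=0$. So $V_i\ge c$ on $Q$. Taylor expansion gives

$$\log C(x,t)=-\frac{V_i(x)t^2}{2(1+\alpha)}+O(|t|^3M^{-1/2}),\qquad|t|\le c\sqrt M. \tag{5.2}$$

For $2\le\theta\le4$, the product $\prod_{k\ge0}|\chi_0(x,\theta^{-k}s)|$ is at most $\exp(-c\min(s^2,1))$, by the lower bound on $V_i$. By (4.4), it is also at most $K|s|^{-c}$. It is therefore at most $(1+s^2)^{-c}$, with a smaller $c$.

Now $|C|$ consists of $Bq\ge M/2$ such products, each with $|s|\ge|t|/(2\sqrt M)$. Even if one of them is deleted, what remains is at most
$$(1+t^2/(4M))^{-c(M/2-1)}\le K(1+t^2)^{-2}$$
for large $M$. Centering gives $|\partial_x\chi_0(x,s)|\le Ks^2$. Hence

$$|C(x,t)|\le K(1+t^2)^{-2},\qquad|\partial_xC(x,t)|\le Kt^2(1+t^2)^{-2}. \tag{5.3}$$

We have $\bar h_i(x)=-S_i(x,\sqrt M\,\partial_if(x))$, where

$$S_i(x,u)=E\operatorname{sgn}(u+\eta_i(x))=\frac2\pi\int_0^\infty\operatorname{Im}[e^{itu}C(x,t)]\frac{dt}t.$$

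By (5.2) and (5.3), $\partial_xS_i$ is bounded, while $S_i$ and $\partial_uS_i$ differ from their Gaussian counterparts by $o(1)$, uniformly, as $M\to\infty$.

Let $H$ be the Hessian of $f$ at $x^0$, and put $\Phi(v)=\bar h(x^0+v/\sqrt M)$. Then $\Phi-\Phi^\alpha\to0$ in $C^1$ on compact sets, uniformly in $\alpha$. Here
$$\Phi_i^\alpha(v)=-E\operatorname{sgn}((Hv)_i+\zeta_i),\qquad \zeta_i\sim N\big(0,V_i(x^0)/(1+\alpha)\big).$$
Also $|\operatorname{Im}C|\le K|C||t|^3M^{-1/2}$, by (5.2) in its range and trivially outside it. Thus

$$|\Phi(0)|\le KM^{-1/2}. \tag{5.4}$$

*Part 2. The differential equation.* Let $\mathcal S$ be a compact invariant set of $\dot x=\bar h(x)$. At a point of $\mathcal S$ where $f$ is largest, $\nabla f'\bar h=0$. By (5.1), $|\nabla f|\le KM^{-1/2}$ there. Strong convexity then puts $\mathcal S$ in a fixed ball in the variable $v$.

At a point of $\mathcal S$ where $v'Hv$ is largest, $(Hv)'\Phi(v)=0$. But $(Hv)'\Phi^\alpha(v)<0$ for $v\ne0$. So $\mathcal S$ lies in an arbitrarily small ball about $v=0$ when $M$ is large.

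The Jacobian of $\Phi^\alpha$ at $0$ is $-\Lambda H$, with $\Lambda$ positive and diagonal. Hence on a fixed small ball, for large $M$,

$$(v-w)'H(\Phi(v)-\Phi(w))\le-c|v-w|^2. \tag{5.5}$$

It follows that there is at most one bounded solution on $(-\infty,\infty)$. Theorem 1 supplies one. It equals all its time shifts, so it is a root $x^*$, and $X_n\to x^*$ w.p.1.

By (5.5), the Jacobian at $x^*$ is stable, so Theorem 3 gives the normal limits. Taking $w=0$ in (5.5) and using (5.4) gives $\sqrt M|x^*-x^0|\le KM^{-1/2}$. Q.E.D.

## 6. The Limit Law for Arbitrary Noise

We now drop genericity. Consider the scalar problem of [1, Section 6], with only the sign of the averaged observation being used:

$$X_{n+1}=X_n+a_n\big(p-I\{\xi_n\ge0\}\big),\qquad\xi_n=\alpha\xi_{n-1}+(1-\alpha)(X_n-\psi_n). \tag{6.1}$$

Here $p,\alpha\in(0,1)$, and the $\psi_n$ are real, i.i.d., bounded and nonconstant. The case $p=1/2$ is the sign algorithm.

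*Some definitions.* Let $\nu$ and $G$ be the law and distribution function of
$$Z_n=(1-\alpha)\sum_{k\ge0}\alpha^k\psi_{n-k}.$$
Then $\xi_n(x)=x-Z_n$ and $\bar h=p-G$. We will see that $G$ is continuous.

**(A5)** The equation $G(x)=p$ has a unique solution $x^*$.

This holds for all but countably many $p$. It holds for every $p$ if $\alpha\ge1/2$, since the support of $\nu$ is then an interval.

Write $\sigma^2$ for $\Sigma$, and define the convex function
$$U(x)=\int_{x^*}^x(G(y)-p)\,dy.$$
Let $s_n$ be the length of the interval $\{U\le a_n\}$. Let $\pi_n$ be the probability law with density proportional to

$$\exp\big(-2U(x)/(\sigma^2a_n)\big).$$

**Theorem 5.** Assume (A1) and (A5) for (6.1). Then $X_n\to x^*$ w.p.1, and $0<\sigma^2<\infty$. If also

$$s_n^2=o(na_n^2), \tag{6.2}$$

then

$$\sup_x\big|P\{X_n\le x\}-\pi_n(-\infty,x]\big|\to0.$$

In that case $\{(X_n-x^*)/s_n\}$ is tight, and each of its weak limits has a density.

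Since $s_n\to0$, (6.2) holds for every noise when $\gamma\le1/2$. It holds for all $\gamma<1$ when $s_n=O(a_n^{1/2})$.

*Proof: Part 1. Preliminaries.* Choose $c_0>0$ and $\rho<1$ such that $\psi_0$ has probability at most $\rho$ of lying in any interval of length $c_0$. Choose $q$ so large that $\sum_{k\ge1}\alpha^{qk}\psi_{-qk}$ ranges over an interval of length at most $c_0/2$. Let $\mathcal Q(\delta)$ be the supremum, over intervals of length $\delta$, of their probabilities under the law of $\sum_{k\ge0}\alpha^{qk}\psi_{-qk}$.

Conditioning on $\psi_0$ gives $\mathcal Q(\delta)\le\rho\mathcal Q(\delta\alpha^{-q})$ for $\delta\le c_0/2$. Hence $\mathcal Q(\delta)\le K\delta^\kappa$ for some $\kappa>0$. The other terms of $Z_0$ are independent of these, so $G$ is Hölder and (2.4) holds on the whole line.

By (2.1), $\xi_n-X_n$ is bounded. So the steps point inward when $|X_n|$ is large, and $|X_n|\le K$. The only bounded solution of $\dot x=p-G(x)$ on $(-\infty,\infty)$ is $x^*$. Theorem 1 gives $X_n\to x^*$, and Lemma 1 gives $|e_n|\le K$ and $E|e_n-e_n^*|^2\to0$.

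If $\sigma=0$, then (2.9) makes the partial sums of $h_n^*$ uniformly bounded. But long runs of $\psi_j$ near its essential supremum have positive probability, and they produce arbitrarily long runs of $h_j^*=p$. So $\sigma>0$.

The coupling (2.6) places $\bar h(X_k)+\beta_k$ between $\bar h(X_k+\delta_k)$ and $\bar h(X_k-\delta_k)$. By continuity, it is the value of $\bar h$ at a point within $2\delta_k$ of $Y_k$.

Put $\varepsilon_n=a_n/s_n$. Since $U(x)\le K|x-x^*|^{1+\kappa}$, we have $s_n\ge ca_n^{1/(1+\kappa)}$. Thus $\varepsilon_n\to0$ and $\delta_n/s_n\to0$. For given large $n$, and $n/2\le k\le n$, define
$$u_k=(Y_k-x^*)/s_n,\qquad w_n(u)=-\bar h(x^*+s_nu)/\varepsilon_n.$$
Then

$$u_{k+1}-u_k=\frac{b_k}{a_n}\big[-\varepsilon_n^2w_n(u_k+\zeta_k)+\varepsilon_ne_k\big]. \tag{6.3}$$

Here $1/2\le b_k/a_n\le3$, the increments are $O(\varepsilon_n)$, and $\zeta_k\to0$ uniformly as $n\to\infty$. The function $w_n$ is nondecreasing and vanishes at $0$. By convexity and $U(x^*\pm s_n)\ge a_n$, we have $w_n(1)\ge1$ and $w_n(-1)\le-1$.

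*Part 2. Tightness.* Condition (6.2) says that $n\varepsilon_n^2\to\infty$. Convexity gives $1\le s_k/s_{k+1}\le a_k/a_{k+1}$. Also $|\bar h(x^*+y)|\ge\varepsilon_k$ for $y\ge s_k$. Splitting the integral at the points $s_k$, we obtain

$$\int_{s_n}^{K}\frac{dy}{|\bar h(x^*+y)|}\le K+K\sum_{1\le k\le n}\frac{a_k}{k\varepsilon_k^2}=o(na_n). \tag{6.4}$$

Let $T_0$ be the first $k\ge n/2$ with $u_k\le2$. The function
$$\Psi(u)=\int_2^u\frac{dz}{w_n(\max(z,2)-1)}$$
is concave, with slope in $(0,1]$. By (6.3), $E_k\Psi(u_{k+1})\le\Psi(u_k)-\varepsilon_n^2/2$ when $u_k>2$. By (6.4), its initial value is at most $o(n\varepsilon_n^2)$. Optional stopping gives $P\{T_0>3n/4\}\to0$.

Next let $V(u)=\cosh(\lambda(u-2)^+)$. Its derivative vanishes for $u\le2$ and is at least $\lambda(V-1)$ everywhere. Its second derivative is at most $\lambda^2V$ almost everywhere. For a small fixed $\lambda>0$, (6.3) gives
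$$E_kV(u_{k+1})\le(1-\lambda\varepsilon_n^2/4)V(u_k)+\lambda\varepsilon_n^2/2.$$
Since $V(u_{T_0})=1$, it follows that $EV(u_k)I\{T_0\le k\}\le2$. So, for $R>2$,

$$\limsup_n\max_{3n/4\le k\le n}P\{u_k>R\}\le2/V(R). \tag{6.5}$$

The lower tail is treated in the same way.

*Part 3. Comparison with a reflected diffusion.* By Helly's theorem, any subsequence has a further subsequence along which $w_n$ converges pointwise to a nondecreasing function $w$ with values in $[-\infty,\infty]$. The convex function $\int_0^uw_n=U(x^*+s_nu)/a_n$ lies between $0$ and $1$ on an interval of length one containing $0$. Hence the interior $J$ of $\{|w|<\infty\}$ is nonempty.

Fix $\bar u\in J$. Let $\pi$ be the law on $J$ with density proportional to $\exp(-2\sigma^{-2}\int_{\bar u}^uw)$. The corresponding functions for $w_n$ converge to this one almost everywhere, with limit zero off $J$. They are dominated by $Ke^{-2|u|/\sigma^2}$. So the rescaled laws $\pi_n$ converge to $\pi$. It remains to prove that $u_n\Rightarrow\pi$.

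For small $\eta>0$, put $l_\eta=\max(\inf J+3\eta,-1/\eta)$. For $u\ge l_\eta$ define
$$w^\eta(u)=\frac1\eta\int_{v-2\eta}^{v-\eta}\min(w(z),1/\eta)\,dz,\qquad v=\min(u,1/\eta).$$
This function is bounded, Lipschitz and nondecreasing, and it is at least $1$ for $u\ge2$. Monotonicity and bounded convergence give

$$w_n(u+\zeta)\ge w^\eta(u)-o(1),\quad\text{uniformly for }u\ge l_\eta,\ |\zeta|\le\eta. \tag{6.6}$$

Fix $T$, and consider the last $[T/\varepsilon_n^2]=o(n)$ steps before $n$. On these steps $b_k/a_n\to1$ uniformly. Interpolate $u_k$ linearly, with equal time steps, to get a process $u^n(\cdot)$ on $[0,T]$. Let $W^n(\cdot)$ interpolate the partial sums of the martingale terms in (6.3).

By Doob's inequality, these terms may be replaced by $\varepsilon_ne_k^*$ with vanishing error. The invariance principle for stationary ergodic martingale differences [18] gives $W^n\Rightarrow\sigma W$, where $W$ is a standard Wiener process.

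Let $z^n$ solve $dz^n=-w^\eta(z^n)dt+dW^n$, with $z^n(0)=R$ and upward reflection at $l_\eta$. While $u^n>z^n$, (6.3), (6.6) and the monotonicity of $w^\eta$ give $d(u^n-z^n)\le o(1)dt$. Hence
$$u^n(T)\le z^n(T)+o(1)\quad\text{on }\{u^n(0)\le R\}.$$
The solution of the reflected equation is continuous in its driving path. So $z^n$ converges weakly to the reflected diffusion with drift $-w^\eta$ and variance $\sigma^2$.

As $T\to\infty$, the law of this diffusion tends to its invariant law $\pi^\eta$, with density proportional to $\exp(-2\sigma^{-2}\int_{\bar u}^uw^\eta)$ on $[l_\eta,\infty)$. Use (6.5), let $T\to\infty$, and then let $R\to\infty$. We get
$$\limsup_nP\{u_n>y\}\le\pi^\eta(y,\infty).$$

As $\eta\to0$, $\pi^\eta\to\pi$, by the same domination as for $\pi_n$. The mirror image argument bounds $P\{u_n<y\}$. Thus $u_n\Rightarrow\pi$, and so $(X_n-x^*)/s_n\Rightarrow\pi$. Since $\pi$ has a density, the distribution functions converge uniformly. The original subsequence was arbitrary, and the theorem follows. Q.E.D.

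## 7. Bernoulli Convolutions

Suppose that $\psi_0$ takes finitely many values. We use two published facts. First, $\nu$ is either absolutely continuous or singular [19]. Second, $\nu$ is exact dimensional [20]: there is a number $D$ such that

$$\nu[x-y,x+y]=y^{D+o(1)}\quad\text{as }y\downarrow0,\text{ for }\nu\text{-almost every }x, \tag{7.1}$$

and $D$ is at most the entropy of $\psi_0$ divided by $\log(1/\alpha)$.

The Bernoulli convolution $\mu_\alpha$ is the law of $(1-\alpha)\sum_{k\ge0}\pm\alpha^k$, with independent fair signs.

**Theorem 6.** Assume (A1) for (6.1).

(a) Let $\psi_0$ take finitely many values. Then the following hold for Lebesgue almost every $p$. If $\nu$ is absolutely continuous,
$$a_n^{-1/2}(X_n-x^*)\Rightarrow N\big(0,\sigma^2/(2G'(x^*))\big),$$
where the derivative $G'(x^*)$ is finite and positive. If $\nu$ is singular, this sequence tends to zero in probability. In both cases

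$$\frac{\log|X_n-x^*|}{\log a_n}\to\frac1{1+D}\quad\text{in probability}. \tag{7.2}$$

If $D<1$, no centering and scaling of $X_n$ has a nondegenerate normal limit.

(b) Let $p=1/2$, and let $\psi_0$ take the values $-2,0,2$ with probabilities $1/4,1/2,1/4$. If $\mu_\alpha$ has a density $f_\alpha\in L^2$, then
$$a_n^{-1/2}X_n\Rightarrow N\big(0,\sigma^2/(2\|f_\alpha\|_2^2)\big).$$
Otherwise $a_n^{-1/2}X_n\to0$ in probability.

*Proof.* (a) If $p$ is uniform on $(0,1)$, then $x^*$ has law $\nu$. At $\nu$-almost every point, $G$ has a finite positive derivative in the absolutely continuous case, and derivative $+\infty$ in the singular case. In the first case $U(x^*+y)\sim G'(x^*)y^2/2$. In the second, $s_n=o(a_n^{1/2})$. Condition (6.2) holds in both, and Theorem 5 gives the first two assertions.

For (7.2) we need a one-sided form of (7.1). Partition the line into intervals $I$ of length $y$, and let $3I$ be the concentric interval of length $3y$. The points $x\in I$ with $\nu(I\cap[x,\infty))\le\eta\nu(3I)$ have measure at most $\eta\nu(3I)$. Summing over $I$ gives
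$$\nu\{x:\nu[x,x+y]\le\eta\,\nu[x-y,x+y]\}\le3\eta.$$
Take $y=2^{-k}$ and $\eta=k^{-2}$, and apply the Borel–Cantelli lemma. The same argument applies on the left. So, for almost every $p$, both one-sided masses at $x^*$ are $y^{D+o(1)}$. Therefore $U(x^*\pm y)=y^{1+D+o(1)}$ and $s_n=a_n^{1/(1+D)+o(1)}$. The last assertion of Theorem 5 gives (7.2).

Suppose that some normalization has a nondegenerate normal limit. By convergence of types, each limit $\pi$ in Part 3 above is normal. So each limit $w$ is a positive multiple of $u$, and $w_n(2u)/w_n(u)\to2$ uniformly on $[1,2]$. Since $s_{n+1}/s_n\to1$,
$$\nu[x^*,x^*+2y]\big/\nu[x^*,x^*+y]\to2\quad\text{as }y\downarrow0.$$
This forces $D=1$.

(b) Here $\nu=\mu_\alpha*\mu_\alpha$, and $\hat\nu=\hat\mu_\alpha^2\ge0$. The identity $|z|=\pi^{-1}\int(1-\cos tz)t^{-2}dt$ gives

$$\int_0^x\Big(G(y)-\frac12\Big)dy=\frac{E|x-Z_0|-E|Z_0|}2=\frac1{2\pi}\int_{-\infty}^\infty\frac{1-\cos tx}{t^2}\,\hat\mu_\alpha(t)^2dt.$$

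This is positive for $x\ne0$, so (A5) holds with $x^*=0$. By dominated convergence or Fatou's lemma,
$$\frac{2U(x)}{x^2}\to\frac1{2\pi}\int\hat\mu_\alpha^2\in(0,\infty]\quad\text{as }x\to0.$$
By Plancherel's theorem, the limit is $\|f_\alpha\|_2^2$ if there is a square integrable density, and is infinite otherwise. Theorem 5 applies as in (a). Q.E.D.

*Remark.* For fair noise $\psi_0=\pm1$, part (a) shows that the classical central limit theorem holds for almost every $p$ exactly when $\mu_\alpha$ is absolutely continuous. Solomyak [21] proved that $\mu_\alpha$ has an $L^2$ density for almost every $\alpha\in(1/2,1)$. Erdős [22] proved that it is singular when $1/\alpha\in(1,2)$ is a Pisot number. So the sign algorithm in (b) has the classical normal limit for almost every $\alpha>1/2$, but converges faster at $\alpha=(\sqrt5-1)/2$. Deciding its behavior for every $\alpha$ is the same as deciding which Bernoulli convolutions are in $L^2$, a question that is not settled here. Finally, for every $\alpha$, however close to one, any finitely valued nonconstant noise with entropy below $\log(1/\alpha)$ has $D<1$ and falls under the non-normal case of (a).
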